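# A Sharp Statistical-Query Threshold for Two-Armed Associative Bandits with Linear Optimal Policies and Repeated Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed associative (contextual) bandits whose optimal policy is a halfspace. The payoff probabilities and the distribution of the integer-valued inputs are otherwise arbitrary, and the learner may make up to $r$ pulls on each training input. For every fixed $r$, we determine the least regret that a polynomial-time statistical-query algorithm can approach. It is $1/2$ for one pull, $1/8$ for two, and asymptotically about $0.439/r^2$. We also find the exact value for every guaranteed gap between the arms, extending the known threshold for halfspaces with Massart noise from one label per example to any number.

The method has two further consequences. If the payoff difference is observed once per input with standard Gaussian noise, the statistical-query complexity of regret $\epsilon$ is $(1/\epsilon)^{\Theta(1/\sqrt\epsilon)}$, up to polynomial factors in the input length. If all level sets of the payoff functions are halfspaces, two pulls per input give regret $\epsilon$ in fully polynomial time, for any number of arms.

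## 1. Introduction

An associative bandit asks a learner to map inputs to actions when it sees only the noisy payoffs of the actions it tries. Guarantees of efficient learning usually draw on one of three resources:

- **A payoff model**: Strehl et al. (2006) give each arm two payoff rates, selected by a hypothesis from a known class. Later work allows any model for which regression is feasible.
- **An optimization oracle**: Payoffs may be arbitrary if a subroutine finds the best policy on a data set. For linear policies, that subroutine must solve an NP-hard problem.
- **Repetition**: If an input persists for about $1/\epsilon^2$ pulls, an $\epsilon$-optimal arm for that input can be found directly.

The algorithms of Kaelbling (1994) search a simple class of policies, so it is natural to assume only that the *optimal policy* is simple. We make this assumption for halfspaces and use neither a payoff model nor an oracle. With one pull per input, the problem is known to be hard. We ask how much repetition makes it tractable.

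Suppose that the arms' payoff probabilities always differ by at least $\gamma\in[0,1)$, where $\gamma=0$ means no restriction. Let $T_r$ be the Chebyshev polynomial of degree $r$, and define

$$\epsilon^*(r,\gamma):=\max_{\gamma\le t\le 1}\ \frac{2t}{1+T_r\!\left(\frac{1+\gamma+2t}{1-\gamma}\right)}. \tag{1}$$

For fixed $r$ and $\gamma$, we reach regret $\epsilon^*+\epsilon$ in polynomial time using $r$ pulls per input. Our algorithm uses only statistical queries, and we prove that no polynomial-time algorithm of that kind reaches $\epsilon^*-\epsilon$.

Without a gap, the threshold is $\Theta(1/r^2)$ in every dimension. By comparison, deciding a single input from its own $r$ pulls loses order $1/\sqrt r$ in the worst case. Generalization therefore lowers the required repetition from $\epsilon^{-2}$ to $\epsilon^{-1/2}$. The running time pays a factor exponential in $r$ for this saving.

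Section 2 sets up the problem. Section 3 reduces it to a partitioning problem, which Section 4 solves. Section 5 proves the matching lower bound. Section 6 treats Gaussian noise and payoffs with linear level sets, Section 7 works through an example, and Section 8 concludes.

## 2. The Associative Bandit Problem with Arbitrary Payoffs

Inputs are drawn independently from an unknown distribution $D$ on $X=\{-B,\dots,B\}^n$. On input $x$, arm $i\in\{1,2\}$ pays 1 with unknown probability $f_i(x)$ and pays 0 otherwise. The learner may pull arms up to $r$ times on each input, and payoffs are independent given the input.

Write $g=f_1-f_2$. An instance is *$\gamma$-separated* if some affine halfspace $h:X\to\{\pm1\}$ satisfies

$$h(x)g(x)\ge\gamma\quad\text{on the support of }D.$$

No geometric margin is assumed.

A policy is a map $\pi:X\to\{\pm1\}$, where $+1$ selects arm 1. It need not be a halfspace. With $z_-=\max\{-z,0\}$, its *regret* is the expected payoff it loses on a fresh input:

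$$\mathtt{Reg}(\pi)=E[(\pi g)_-]=E[g_-]+\tfrac12E[g(1-\pi)]. \tag{2}$$

The last expression also covers randomized policies, with $\pi(x)\in[-1,1]$ denoting the mean choice.

**Definition 1** *An* **$r$-pull statistical query** *is a procedure that receives an input, makes at most $r$ pulls on it, possibly adaptively, and returns a number in $[-1,1]$. An answer of tolerance $\Delta$ is any number within $\Delta$ of the expected result. An* **SQ algorithm** *sees the instance only through such answers.*

This is the model of Kearns (1998). Averaging over fresh inputs simulates $q$ queries with $O(q\Delta^{-2}\ln(q/\delta))$ inputs and failure probability $\delta$. Our upper bounds are therefore also ordinary PAC guarantees.

Pull a uniformly random arm, and set $Z=+1$ if arm 1 pays or arm 2 fails, and $Z=-1$ otherwise. Then $E[Z\mid x]=g(x)$. If computation were free, one pull per input would suffice, by empirical loss minimization on the labels $Z$. The threshold in Equation 1 is thus purely computational.

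### 2.1. Related Work

Strehl et al. (2006) reduce their two-rate problem to classification. Agarwal et al. (2014) handle arbitrary payoffs with an optimization oracle, and Foster and Rakhlin (2020) handle well-specified payoff models with a regression oracle.

The closest work concerns $r=1$, where $Z$ is a halfspace label with Massart noise of rate at most $\eta=(1-\gamma)/2$. Diakonikolas et al. (2019) achieve error $\eta+\epsilon$ in polynomial time, with refinements by Chen et al. (2020) and Diakonikolas et al. (2021). Following Chen et al. (2020) and Diakonikolas and Kane (2022), Nasser and Tiegel (2022) prove that $\eta$ is optimal for SQ algorithms. Diakonikolas et al. (2022) give cryptographic hardness. Thus the value $\epsilon^*(1,\gamma)=\eta$ was known. Extensions to online learning and bandits (Diakonikolas et al., 2024) and to drifting targets (Ma et al., 2026) also use one label per example. To our knowledge, the threshold was not known for any $r\ge2$.

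Repeated labels have been used for learning from crowds (Awasthi et al., 2017) and for measuring a predictor's uncertainty (Johnson et al., 2024; Ahdritz et al., 2025). Tian et al. (2017) show that $r$ flips per coin determine a population of biases to within order $1/r$ in transport distance.

We borrow several techniques. Pairing unbiased polynomial estimators with moment-matching lower bounds is standard in functional estimation (Cai & Low, 2011; Wu & Yang, 2019). Section 4 combines rescaling (Forster, 2002; Dunagan & Vempala, 2008; Dadush et al., 2020) with split-and-merge boosting (Mansour & McAllester, 2002; Kalai, 2004). Section 5 follows the Massart lower bounds in hiding a polynomial threshold that alternates near the center of a secret direction.

## 3. The Flat Partition Problem

The *flat partition problem* (FPP) concerns two unknown functions $F_1,F_2:X\to[-1,1]$. The learner may request estimates of $E[\phi]$ and $E[\phi F_i]$ for functions $\phi:X\to[-1,1]$. Put $d=n+1$ and $\kappa=1/(24d)$. A subscript $C$ denotes conditioning on $x\in C$.

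**Definition 2** *A set $C$ of positive mass is* **$\tau$-flat** *if for every halfspace $h$ there is a function $\ell:X\to[-1,1]$ with $h\ell\ge0$ and $E_C[\ell^2]\ge\kappa$ such that, for $i=1,2$,*

$$|\mathrm{Cov}_C(F_i,\ell)|\le\tau\quad\text{and}\quad|\mathrm{Cov}_C(F_i,\ell^2)|\le\tau .$$

A solution to FPP is a partition of $X$, given as a program, together with numbers $\hat F_i(C)$ for its cells. Apart from cells of total mass at most $\tau$, every cell must be $\tau$-flat and satisfy $|\hat F_i(C)-E_CF_i|\le\tau$. Section 4 solves FPP with time and inverse tolerance polynomial in $n$, $\ln(2B)$ and $1/\tau$.

### 3.1. Reduction from the Bandit Problem

Call $Q:[-1,1]\to[-M,M]$, with $M\ge1$, a *score* if $0\le Q\le1$ on $[\gamma,1]$ and $Q\le0$ on $[-1,-\gamma]$. Its *cost* is

$$\epsilon_Q:=\sup_{\gamma\le t\le1}\frac{t}{1-Q(-t)}\le1 .$$

These definitions give

$$z_-\le\epsilon_Q\,(1-Q(z))\qquad\text{whenever }\gamma\le|z|\le1. \tag{3}$$

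An arm is therefore safe on any region where its average score is nonnegative. We apply FPP to the normalized scores of the two arms, $F_1=Q(g)/M$ and $F_2=Q(-g)/M$. On a flat cell, at least one arm is nearly safe.

**Lemma 1** *Let the instance be $\gamma$-separated, let $0<\lambda\le1$, and let $\tau=\kappa\lambda^2/3$. Every $\tau$-flat cell $C$ satisfies $\max_iE_CF_i\ge-\lambda$.*

**Proof:** Put $a_i=-E_CF_i$, and suppose that $a_1,a_2>\lambda$. Take the function $\ell$ that Definition 2 supplies for the optimal halfspace. The sign conditions on $Q$ imply $F_1\ell\ge0$ and $F_2\ell\le0$ on the support of $D$.

From $0\ge E_C[F_2\ell]\ge-a_2E_C\ell-\tau$ we get $E_C\ell\ge-\tau/\lambda$. Since $a_1\le1$,

$$E_C|F_1\ell|=E_C[F_1\ell]\le-a_1E_C\ell+\tau\le2\tau/\lambda .$$

The condition on $\ell^2$, together with $|\ell|\le1$, now gives

$$\kappa\lambda<a_1E_C[\ell^2]\le\tau+|E_C[F_1\ell^2]|\le3\tau/\lambda=\kappa\lambda,$$

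a contradiction. □

**Lemma 2** *Let the instance be $\gamma$-separated, and let $0<\epsilon<1$. Solve FPP with $\lambda=\epsilon/(4M)$ and $\tau=\kappa\lambda^2/3$, and on each cell choose the arm $i$ with the larger $\hat F_i(C)$. This policy has regret at most $\epsilon_Q+\epsilon$.*

**Proof:** On a flat cell with accurate estimates, the chosen arm has $E_CF_i\ge-\lambda-2\tau\ge-3\lambda$. Equation 3 yields

$$E_C[(\pi g)_-]\le\epsilon_Q(1+3M\lambda)\le\epsilon_Q+3\epsilon/4 .$$

The other cells contribute at most $\tau\le\epsilon/4$. □

### 3.2. Choosing the Score

A good score stays in $[0,1]$ on $[\gamma,1]$ and falls as fast as possible to the left of that interval. It must also be estimable from $r$ pulls. We take

$$\rho(z)=\frac{1+\gamma-2z}{1-\gamma},\qquad Q(z)=\frac{1-T_r(\rho(z))}{2}. \tag{4}$$

**Theorem 1** *For $r\ge1$, rational $\gamma\in[0,1)$ and $0<\epsilon<1$, an $r$-pull SQ algorithm achieves regret at most $\epsilon^*(r,\gamma)+\epsilon$ on every $\gamma$-separated instance. Its time and inverse tolerance are polynomial in $n$, $\ln(2B)$, $1/\epsilon$, the bit length of $\gamma$, and $M=(8/(1-\gamma))^r$.*

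**Proof:** The map $\rho$ sends $[\gamma,1]$ onto $[-1,1]$, where $|T_r|\le1$. It sends $[-1,\gamma]$ into $[1,\infty)$, where $T_r\ge1$. Hence $Q$ meets the sign conditions, and its cost is $\epsilon^*(r,\gamma)$.

Write $Q(z)=\sum_jc_jz^j$. We have $T_r(\rho)=2^{r-1}\prod_j(\rho-\rho_j)$ with all $|\rho_j|\le1$. As a polynomial in $z$, each factor has coefficients whose absolute values sum to at most $4/(1-\gamma)$. Thus $\sum_j|c_j|\le M$.

The $r$ pulls provide conditionally independent signs $Z_1,\dots,Z_r$ of mean $g(x)$. The statistic

$$\sum_{j=0}^r(\pm1)^jc_jZ_1\cdots Z_j$$

is bounded by $M$ and has conditional mean $Q(\pm g(x))$. Every request of the FPP solver is therefore an $r$-pull statistical query. Apply Lemma 2 with the solver of Lemma 4 below. □

### 3.3. Discussion

For $\gamma=0$, substituting $t=\sinh^2u$ in Equation 1 gives

$$\epsilon^*(r,0)=\max_{0\le\sinh u\le1}\frac{\sinh^2u}{\cosh^2(ru)}.$$

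The choice $u=1/(2r)$ and the inequality $r\sinh u\le\sinh(ru)$ show that

$$\frac1{6r^2}\le\epsilon^*(r,0)\le\frac1{r^2}. \tag{5}$$

Setting $u=y/r$ shows that $r^2\epsilon^*(r,0)$ tends to $\max_y(y/\cosh y)^2\approx0.439$.

The exponential dependence on $r$ can be traded for a weaker guarantee. Let $R(z)$ be the expected negative part of the average of $r$ independent signs of mean $z$. This function is nonincreasing, with $R(-t)\ge t$ and $R(0)=\Theta(1/\sqrt r)$. So $Q=1-R/R(0)$ is a score with $M=O(\sqrt r)$ and cost $O(1/\sqrt r)$.

Theorem 1 applies after any polynomial-size feature expansion. It thus covers optimal policies that are decision lists, polynomial thresholds of constant degree, or Kaelbling's DNF formulas with terms of constant size.

## 4. Solving the Flat Partition Problem

Fix a cell $C$. Without looking at payoffs, we build a short list of coordinate systems such that every halfspace has a noticeable average margin in one of them.

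Let $\bar x=(x,1)$ and $A_0=I$. Given $A_j$, put

$$u_j(x)=\frac{A_j\bar x}{\|A_j\bar x\|},\qquad\Sigma_j=E_C[u_ju_j^\top].$$

Estimate $\Sigma_j$ by a symmetric rational matrix with entrywise error at most $\kappa/(2d)$, and add $(\kappa/2)I$. The result $S_j$ satisfies $\Sigma_j\preceq S_j\preceq\Sigma_j+\kappa I$, so its eigenvalues lie in $[0,2]$. Set $A_{j+1}=(I-S_j/4)A_j$, and stop after $J=\lceil16d(d+1)\ln(dB)\rceil+1$ steps.

**Lemma 3** *For every halfspace $h$, there are $j<J$ and a unit vector $v_j$ such that $\ell_j=v_j\cdot u_j$ satisfies $h\ell_j>0$ on $X$ and $E_C[\ell_j^2]\ge\kappa$.*

**Proof:** The polyhedron $\{v:h(x)\,v\cdot\bar x\ge1\text{ for all }x\in X\}$ is nonempty. It has a vertex $v$ because the vectors $\bar x$ span $\mathbb R^d$. Cramer's rule gives $\|v\|_\infty\le d!\,B^{d-1}$.

Let $v_j$ be the unit vector along $A_j^{-\top}v$. Then

$$\ell_j(x)=\frac{v\cdot\bar x}{\|A_j^{-\top}v\|\,\|A_j\bar x\|}$$

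has the sign of $h$, and $|\ell_0|\ge(dB)^{-(d+1)}$.

For $s\in[0,2]$ we have $(1-s/4)^2\le1-s/4$ and $(1-s/4)^{-2}\le1+3s/2$. Since $\mathrm{tr}\,\Sigma_j=1$, the first inequality gives

$$E_C\ln\|(I-S_j/4)u_j\|^2\le-\tfrac14\mathrm{tr}(S_j\Sigma_j)\le-\tfrac14\mathrm{tr}(\Sigma_j^2)\le-\frac1{4d}.$$

If $E_C[\ell_j^2]<\kappa$, the second gives

$$\ln\|(I-S_j/4)^{-1}v_j\|^2\le\tfrac32v_j^\top S_jv_j\le3\kappa=\frac1{8d}.$$

In that case $E_C\ln\ell_{j+1}^2\ge E_C\ln\ell_j^2+1/(8d)$. This quantity starts at or above $-2(d+1)\ln(dB)$ and is never positive, so it cannot make $J$ such increases. □

Let $1/\beta=\lceil3d/\tau\rceil$. The *features* of $C$ are, for each $j<J$, the coordinates of $u_j$ and the products of two such coordinates. Its *tests* are the indicators $[\phi\ge-1+a\beta]$, where $\phi$ is a feature and $a=1,\dots,2/\beta$.

Suppose that every test has covariance at most $\beta$ in absolute value with both $F_1$ and $F_2$. A feature equals $-1$, plus $\beta$ times the sum of its tests, plus a remainder in $[0,\beta)$. Its covariances are therefore at most $3\beta$ in absolute value. Both $\ell_j$ and $\ell_j^2$ are combinations of features whose coefficients have total absolute value at most $d$. By Lemma 3, $C$ is then $\tau$-flat.

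Algorithm 1 splits cells that fail a test, and merges similar pieces to keep the partition small. Its parameters are

$$1/\omega=\lceil6/(\beta\sqrt\tau)\rceil,\qquad K=(2/\omega+1)^2,\qquad\mu=\omega^2/(2K).$$

We estimate masses to within $\mu/4$ and call a set *heavy* if its estimate is at least $\mu/2$. Heavy sets have mass at least $\mu/4$, and all others have mass at most $\mu$.

**Algorithm 1** SolveFPP

1. Start with the single cell $X$.
2. For each heavy cell, construct its tests and estimate their covariances with $F_1,F_2$ to within $\beta/4$. Mark the cell if some estimate exceeds $3\beta/4$ in absolute value.
3. Estimate the marked mass to within $\tau/4$. If the estimate is at most $\tau/2$, output the partition and $\tau$-accurate means for its heavy cells.
4. Split each marked cell by a test that marked it. Leave the other cells whole.
5. Label each heavy piece by a point of $\omega\mathbb Z^2\cap[-1,1]^2$ that is within $\omega$, in each coordinate, of its mean of $(F_1,F_2)$. Label the other pieces $(0,0)$. Merge pieces with equal labels and return to Step 2.

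**Lemma 4** *Algorithm 1 solves FPP with time and inverse tolerance polynomial in $n$, $\ln(2B)$ and $1/\tau$.*

**Proof:** There are at most $K$ cells at Step 2. At termination, marked cells have mass at most $3\tau/4$, and cells that are not heavy have mass at most $K\mu\le\tau/4$. Every other cell is $\tau$-flat.

To bound the number of rounds, let $F=(F_1,F_2)$ and consider the potential $\sum_CD(C)\|E_CF\|^2\in[0,2]$. A marking test has covariance at least $\beta/2$ in absolute value. If its conditional probability is $p$, the split raises the potential by at least

$$D(C)\frac{(\beta/2)^2}{p(1-p)}\ge D(C)\beta^2.$$

Step 4 therefore gains at least $\tau\beta^2/4$.

Merging loses the mean squared distance from the pieces' means to their merged means. This is at most the mean squared distance to their labels, which is at most $2\omega^2+2(2K\mu)=4\omega^2\le\tau\beta^2/9$. Each round thus gains at least $\tau\beta^2/8$, and there are $O(1/(\tau\beta^2))$ rounds.

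We condition only on heavy sets, so inverse-polynomial tolerance suffices. Each $A_j$ is a product of at most $J$ rational matrices of polynomial bit length, and tests can be evaluated exactly by comparing signs and squares. The partition is a branching program of polynomial size over these tests. □

## 5. The Lower Bound

We construct instances on which arm 2 is often better, but which look to $r$-pull queries like a world where arm 1 is always best. Throughout this section, $\Delta=n^{-\sqrt{\ln n}}$ and the arms have payoff probabilities $(1\pm g)/2$.

Call $\phi:\{0,1\}^n\times[-1,1]\to[-2,2]$ *admissible* if $\phi(x,\cdot)$ is a polynomial of degree at most $r$ for every $x$.

**Lemma 5** *For each $\xi\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$, $r\ge1$ and $\gamma\in[0,1)$. There are a random $\gamma$-separated instance $(D,g)$ on $\{0,1\}^n$ and a fixed probability measure $\Pi$ on $\{0,1\}^n\times[\gamma,1]$ such that:*

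*(a) for each fixed admissible $\phi$, we have $|E_D\phi(x,g(x))-E_\Pi\phi|\le\Delta$ with probability at least $1-\Delta^2$;*

*(b) $E_D[g_-]\ge(1-\xi)\,\epsilon^*(r,\gamma)$ with probability at least $9/10$.*

**Proof:** All asymptotic bounds below are uniform in $r$ and $\gamma$.

*Matching moments.* Let $t>0$ attain the maximum in Equation 1, and put $P=1-Q(-t)\ge1$ for the score of Equation 4. Thus $\epsilon^*=t/P$.

Define $\gamma=z_0<\dots<z_r=1$ by $\rho(z_j)=\cos(j\pi/r)$. Lagrange interpolation gives weights $L_j$ with

$$p(-t)=\sum_jL_jp(z_j)\qquad\text{whenever }\deg p\le r. \tag{6}$$

Since $-t<z_0$, the sign of $L_j$ is $(-1)^j$. The polynomial $1-Q$ equals 1 at even nodes and 0 at odd nodes. Applying Equation 6 to $1-Q$ and to $1$ gives $\sum_jL_j^+=P$ and $\sum_j|L_j|=2P-1$, where $L_j^+=\max\{L_j,0\}$.

Let $\zeta=\xi/4$, and define a probability vector

$$\nu_j=\alpha\,(L_j^++\zeta|L_j|).$$

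Its normalizing constant satisfies $1/((1+2\zeta)P)\le\alpha\le1$.

*A sequence with no low frequencies.* Let $N$ be the largest integer with $(N+1)^{4W}\le n$, where $W=\lceil N^{0.6}\rceil$. Then $\ln n=O(N^{0.6}\ln N)$, so $\Delta=e^{-o(N)}$.

On the integers, let $\chi(m)$ equal 1 when $|m-N/4|\le W$, equal 0 when $|m-N/4|\ge2W$, and be linear in between. Put $c(m)=\chi(m)[m\text{ even}]$. The support of $c$ has at most $2W$ points.

Fix a smooth, even, $2\pi$-periodic function $G$ with values in $[0,2]$ that vanishes on $[-\pi/4,\pi/4]$ and satisfies $G(\theta)+G(\theta+\pi)=2$. Its Fourier coefficients $b_j$ are real and satisfy

$$b_0=1,\qquad b_j=0\ \text{ for even }j\ne0,\qquad\sum_{j\text{ odd}}b_j=-1,\qquad\sum_j|jb_j|<\infty .$$

Let $\psi(m)=\sum_jb_jc(m-j)$. For even $m$, $\psi(m)=\chi(m)$. For odd $m$, $\psi(m)=-\chi(m)+O(1/W)$, because $\chi$ is $(1/W)$-Lipschitz. For large $n$, therefore, $\psi(m)\in[-1-\zeta,\zeta]$ at every odd $m$. Moreover,

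$$\psi(m)=\frac1{2\pi}\int_{\pi/4\le|\theta|\le\pi}\hat c(\theta)G(\theta)e^{i\theta m}\,d\theta,\qquad|\hat c\,G|\le4W. \tag{7}$$

*The instance.* For each integer $m$, define a measure on $[-1,1]$ by

$$\Gamma_m=\begin{cases}2\alpha\psi(m)\,\delta_{-t}&m\text{ even},\\[2pt] 2\sum_j\big(\nu_j+\alpha\psi(m)L_j\big)\,\delta_{z_j}&m\text{ odd},\end{cases}$$

where $\delta_z$ is the unit mass at $z$. The bounds on $\psi$ show that $\Gamma_m$ is nonnegative, with total mass $|\Gamma_m|\le4$. By Equation 6, for either parity of $m$ and $\deg p\le r$,

$$\int p\,d\Gamma_m=\big(1-(-1)^m\big)\sum_j\nu_jp(z_j)+2\alpha\psi(m)\,p(-t). \tag{8}$$

Draw $s$ uniformly from $\{0,1\}^N$. Identify each $y\in\{0,1\}^N$ with the input $x\in\{0,1\}^n$ that lists its monomials of degree at most $4W$, padded with zeros. Let $D(y)$ be proportional to $|\Gamma_{s\cdot y}|$. Independently for each $y$ in the support, draw $g(y)$ from the normalized measure $\Gamma_{s\cdot y}$. If all the weights vanish, use any $\gamma$-separated instance.

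The polynomial $\prod_{m:c(m)>0}(s\cdot y-m)^2-\tfrac12$ has degree at most $4W$ in $y$, so it is affine in $x$. On the support of $D$, it is negative where $g=-t$ and positive where $g\ge\gamma$. The instance is thus $\gamma$-separated.

Let $\Pi$ draw $y$ uniformly and, independently, draw $z_j$ with probability $\nu_j$.

*Proof of (a).* Put

$$\Lambda(\phi)=2^{-N}\sum_y|\Gamma_{s\cdot y}|\,\phi(y,g(y)),$$

so that $E_D\phi=\Lambda(\phi)/\Lambda(1)$. Given $s$, the variance of $\Lambda(\phi)$ is at most $64\cdot2^{-N}$. By Equation 8, its conditional mean is

$$E_\Pi\phi-E_y\big[(-1)^{s\cdot y}a(y)\big]+2\alpha E_y\big[\psi(s\cdot y)a'(y)\big], \tag{9}$$

where $y$ is uniform, $a(y)=\sum_j\nu_j\phi(y,z_j)$ and $a'(y)=\phi(y,-t)$. Both $a$ and $a'$ are bounded by 2 and do not depend on $s$.

Consider the operator that maps $a$ to the function $s\mapsto E_y[e^{i\theta s\cdot y}a(y)]$. It is the $N$th tensor power of

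$$\frac12\begin{pmatrix}1&1\\1&e^{i\theta}\end{pmatrix}.$$

For $|\theta|\le\pi$, this matrix has squared singular values $(1\pm\cos(\theta/2))/2$. The operator therefore has $L^2$ norm $\cos(\theta/4)^N$.

By Equation 7, the last two terms of Equation 9 have $L^2$ norm $O(W\cos(\pi/16)^N)$ as functions of $s$. Hence

$$E\big[(\Lambda(\phi)-E_\Pi\phi)^2\big]=e^{-\Omega(N)}.$$

Since $\Delta=e^{-o(N)}$, Markov's inequality gives $|\Lambda(\phi)-E_\Pi\phi|\le\Delta/10$ with probability at least $1-\Delta^2/2$. Applying this to both $\phi$ and $1$, and taking the ratio, proves (a).

*Proof of (b).* We have $E_D[g_-]=2\alpha t\,E_y[c(s\cdot y)]/\Lambda(1)$. With probability $1-o(1)$, the weight of $s$ is within $W$ of $N/2$ and $\Lambda(1)=1+o(1)$. For such $s$, the binomial variable $s\cdot y$ is even with probability $1/2$. By Hoeffding's bound, it is within $W$ of $N/4$ with probability $1-o(1)$. Thus

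$$E_D[g_-]\ge(1-o(1))\,\alpha t\ge\frac{1-o(1)}{1+2\zeta}\,\epsilon^*\ge(1-\xi)\epsilon^*$$

for large $n$. □

**Theorem 2** *For each $\xi\in(0,1)$ and all sufficiently large $n$, the following holds for every $r\ge1$ and $\gamma\in[0,1)$. Consider an $r$-pull SQ algorithm that makes at most $1/\Delta=n^{\sqrt{\ln n}}$ queries of tolerance at least $\Delta$. On some $\gamma$-separated instance over $\{0,1\}^n$, with some valid answers, its policy satisfies*

$$\mathtt{Reg}(\pi)\ge(1-\xi)\,\epsilon^*(r,\gamma)-\Delta$$

*with probability at least $2/3$.*

**Proof:** Each outcome of a pull has probability $(1\pm g(x))/2$. Given $x$, the expected result of an $r$-pull query is therefore $\phi(x,g(x))$ for an admissible $\phi$.

Fix the algorithm's random bits and answer every query by $E_\Pi\phi$. The resulting queries and output policy $\pi$ do not depend on the instance. Add the admissible function $\phi_0(x,z)=z(1-\pi(x))$ to the list, and note that $E_\Pi\phi_0\ge0$.

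Now draw the instance of Lemma 5. With probability at least $9/10-(1/\Delta+1)\Delta^2\ge2/3$, part (b) holds and part (a) holds for the entire list. All the answers are then valid, and Equation 2 gives the stated regret. Averaging over the random bits and the instance completes the proof. □

For fixed $r$ and $\gamma$, Theorems 1 and 2 identify $\epsilon^*(r,\gamma)$ as the exact threshold for polynomial-time SQ algorithms.

## 6. Two Special Cases

### 6.1. Gaussian Noise

Repetition served only to estimate polynomials in $g$, and a known noise law can play the same role. Suppose that each input yields one observation $Y=g(x)+\mathcal N(0,1)$, where $g:X\to[-1,1]$ is $0$-separated and otherwise arbitrary. This is the situation when an arm with Gaussian noise is pulled once and compared with an arm of known mean. A statistical query is now a function of $(x,Y)$ with values in $[-1,1]$.

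**Theorem 3** *In this model, an SQ algorithm achieves regret $\epsilon\le1/2$ with time and inverse tolerance*

$$\mathrm{poly}(n,\ln(2B))\cdot(1/\epsilon)^{O(1/\sqrt\epsilon)}.$$

*Even on Boolean inputs, no SQ algorithm achieves regret $\epsilon$ with probability $1/2$ using a number of queries and an inverse tolerance bounded by $\mathrm{poly}(n)\cdot(1/\epsilon)^{o(1/\sqrt\epsilon)}$.*

**Proof:** For the upper bound, use the score $Q=\sum_jc_jz^j$ of Equation 4 with $\gamma=0$ and $r=\lceil\sqrt{2/\epsilon}\rceil$. Its cost is at most $\epsilon/2$ by Equation 5.

The Hermite polynomials are $H_j(y)=E(y+iU)^j$, where $U$ is standard Gaussian. Rotation invariance of the complex Gaussian gives $E[H_j(Y)\mid x]=g(x)^j$. Jensen's inequality gives $E[H_j(Y)^2\mid x]\le(O(r))^r$ for $j\le r$. So $\sum_j(\pm1)^jc_jH_j(Y)$ is unbiased for $Q(\pm g(x))$ and has second moment at most $V=r^{O(r)}$.

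Clipping this statistic at $\pm V/a$ changes its conditional mean by at most $a$. An FPP request of accuracy $2a$ can therefore be served by a bounded query of tolerance $a^2/V$. Lemmas 2 and 4 give the upper bound.

For the lower bound, let $\epsilon$ be small, and put $r=\lfloor1/(5\sqrt\epsilon)\rfloor$ and $R=\sqrt{(r+1)!}$. Then $\epsilon^*(r,0)>4\epsilon$ and $R=(1/\epsilon)^{\Theta(1/\sqrt\epsilon)}$. Take the least $n$ with $\Delta\le1/R$, so that $n=R^{o(1)}$.

For a query $\phi$, Gaussian integration by parts bounds the $(r+1)$st derivative of $z\mapsto E\phi(x,z+U)$ by $E|H_{r+1}(U)|\le R$. On $[-1,1]$, this function is thus within $R/(r+1)!=1/R$ of its degree-$r$ Taylor polynomial, which is admissible.

Repeat the proof of Theorem 2 with these polynomials and $\xi=1/2$. Any algorithm making at most $R$ queries of tolerance at least $2/R$ then has regret at least $2\epsilon-1/R>\epsilon$ with probability at least $2/3$. Since $\mathrm{poly}(n)=R^{o(1)}$, the claim follows. □

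### 6.2. Payoffs with Linear Level Sets

Say that $f:X\to[0,1]$ has *linear level sets* if, for every $\theta$, some halfspace $h_\theta$ satisfies $h_\theta\cdot(f-\theta)\ge0$ on the support of $D$. The halfspaces need not be parallel.

This class contains the two-rate payoffs of Strehl et al. (2006) over halfspaces. It also contains all monotone functions of a linear form, ratios of linear forms with positive denominator, and probabilistic decision lists with rates in any order. Kearns and Schapire (1994) learn such lists from single labels when the rates are suitably ordered, and Fiechter (1995) uses decision lists in associative bandits. With a second pull, the whole class is learnable.

**Theorem 4** *If an arm's payoff function $f$ has linear level sets, two pulls per input suffice to find $\hat f$ with $E[(\hat f-f)^2]\le\epsilon$. The time and inverse tolerance are polynomial in $n$, $\ln(2B)$ and $1/\epsilon$. For $k$ such arms, an $\epsilon$-optimal policy can be found in time that is also polynomial in $k$.*

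**Proof:** Solve FPP for $F_1=f$ and $F_2=f^2$, which are the conditional means of one payoff and of the product of two.

On a flat cell $C$, let $\theta=E_Cf$, and take the function $\ell$ for $h_\theta$. Since $(f-\theta)\ell\in[0,1]$,

$$E_C[(f-\theta)^2\ell^2]\le E_C[(f-\theta)\ell]=\mathrm{Cov}_C(f,\ell)\le\tau .$$

Flatness also gives $|\mathrm{Cov}_C((f-\theta)^2,\ell^2)|\le3\tau$. Hence $\mathrm{Var}_C(f)\,E_C[\ell^2]\le4\tau$.

Predicting $\hat F_1(C)$, clipped to $[0,1]$, therefore has mean squared error at most $4\tau/\kappa+\tau^2+\tau$. Take $\tau=\kappa\epsilon/6$.

For $k$ arms, learn each to squared error $(\epsilon/(2k))^2$ and choose the largest prediction. The loss is at most $2\sum_iE|\hat f_i-f_i|\le\epsilon$. □

With standard Gaussian noise, one pull suffices for this theorem, because $Y$ and $Y^2-1$ are unbiased for $f$ and $f^2$.

## 7. An Example

The case $r=2$, $\gamma=0$ shows both bounds at work. Consider two populations of inputs. In the first, $g=-1/2$ with probability $1/4$ and $g=1/2$ otherwise. In the second, $g=1$ with probability $1/4$ and $g=0$ otherwise.

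Both populations have $E[g]=E[g^2]=1/4$, so two pulls cannot tell them apart. Always choosing arm 1 is optimal in the second and has regret $1/8$ in the first. Section 5 hides nearly all of the input mass in a population like the first.

In the other direction, the score is $Q(z)=4z(1-z)$, and Equation 3 reads $z_-\le(1-2z)^2/8$. Arm 1 thus loses at most $1/8$ on any cell where $E_C[g^2]\le E_C[g]$.

For a general gap, write $\eta=(1-\gamma)/2$. Equation 1 gives $\eta$ for one pull and $\eta^2/(4(1-\eta))$ for two, although a majority vote of two labels is no more accurate than a single label. Table 1 lists further values.

| Pulls per input | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\gamma=0$ | 0.5 | 0.125 | 0.0516 | 0.0283 |
| $\gamma=1/2$ | 1/4 | 1/48 | 1/486 | 1/4802 |

*Table 1.* The threshold $\epsilon^*(r,\gamma)$, computed from Equation 1.

## 8. Conclusion

We replaced the payoff model of the two-armed associative bandit by the assumption that its optimal policy is a halfspace. For each fixed number of pulls per input and each gap, a Chebyshev extremal problem gives the least regret that polynomial-time SQ algorithms can approach. The extremal polynomial supplies the learner's training signal, and its alternation points supply the hard instances. The same argument determines the SQ complexity under Gaussian noise, up to a constant in the exponent.

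Our lower bounds cover only SQ algorithms, and they use general halfspaces. Cryptographic hardness at the same threshold remains open, as do the thresholds for smaller policy classes. With three or more arms, we do not know the threshold when only the identity of the best arm is linear in the input.
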